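# A Short Correctness Proof for Mining the Most Significant Patterns with Permutation Testing

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm TopKWY of Pellegrina and Vandin finds the $k$ most significant patterns among those that pass the Westfall-Young permutation test at level $\alpha$. We give a simpler proof of its correctness. Instead of determining the final threshold of the algorithm and comparing the output with it, we fix one pattern and inspect the run at one moment. A single comparison then decides both whether the pattern is reported and whether it should be. The proof covers ties, early output, and the pruning rules. As in the original analysis, the corrected threshold is at most $\alpha$, and the family-wise error rate is measured by its permutation estimate. We also include the standard bound on the actual probability of a false discovery, which needs an exchangeability assumption.

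**Keywords** Significant pattern mining; permutation testing; top-$k$ patterns; correctness proofs.

## 1 Introduction

Significant pattern mining looks for patterns, such as itemsets or subgraphs, whose occurrence in a dataset is associated with a binary label. Since very many patterns are tested, the significance threshold must be corrected to control the *family-wise error rate* (FWER). The method of Westfall and Young (1993) obtains the correction from random permutations of the labels.

Pellegrina and Vandin (2018, 2020) designed TopKWY to report only the $k$ best patterns that pass this test. The algorithm lowers its threshold as it explores, prunes with the current threshold, and reports some patterns before it terminates. Their main theorem (Pellegrina and Vandin, 2020, Theorem 1) states that the output is exactly the desired set.

Their proof, the only one we know of, has two stages. The first identifies the final threshold, with one case for each update rule. The second compares the reported patterns with that threshold, with one case for each output instruction. For early output, this requires bounding the future values of the threshold.

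### 1.1 Our Contribution

We replace both stages by one dichotomy. Each pattern $S$ has a *deadline*, the first moment at which the algorithm could report it. If at that moment the threshold is below the p-value of $S$, then $S$ is neither wanted nor reported. Otherwise it is both. As a result:

- the final threshold is never identified, and no lower bound on later thresholds is needed;
- the two update rules become one counting condition, and the two output instructions become one event;
- the same argument shows that nothing wrong is reported and that nothing is missed. The original proof leaves the latter implicit, along with the effect of decrementing $k$.

We use no result of Pellegrina and Vandin. The FWER guarantee and the p-value bounds, which their theorem also needs, are proved in Sections 2.3 and 4, and we claim no novelty for them. Sections 2.3 and 3.1 state the conventions needed to make the theorem precise.

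### 1.2 Additional Related Work

Minimum attainable p-values were introduced by Tarone (1990) and brought to pattern mining by Terada et al. (2013). The exploration order of TopKWY comes from Pietracaprina and Vandin (2007).

The closest precursor of our argument is due to Llinares-López et al. (2015, Properties 1 and 2). They observe that the estimated FWER can only grow as patterns are processed, and that testable patterns suffice to evaluate it. We use the same two properties for a condition that also includes the top-$k$ constraint. Evaluating the estimate at a pattern's own p-value is the idea behind the adjusted p-values of Westfall and Young (1993). Certifying an answer by a bound on all unseen objects is familiar from the threshold algorithm of Fagin et al. (2003). The rank argument in Lemma 1 is classical; see Hemerik and Goeman (2018).

## 2 Background and Problem Definition

### 2.1 Significant Pattern Mining

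A dataset $\mathcal D$ has $n$ transactions, of which $n_1$ have label 1, where $1\le n_1\le n/2$. The *patterns* are the non-root nodes of a finite search tree, for example the tree of closed itemsets. The root $\varnothing$ occurs in every transaction, and a transaction that contains a node also contains its parent. The *support* $x_S$ is the number of transactions containing $S$, and $a_S$ of these have label 1.

Fisher's exact test gives $S$ the p-value $p_S=\pi_{x_S}(a_S)$, where

$$
h_x(a)=\binom{n_1}{a}\binom{n-n_1}{x-a}\Big/\binom nx,
\qquad
\pi_x(a)=\sum_{b:\,h_x(b)\le h_x(a)}h_x(b).
$$

Let $\hat\psi(x)$ be the smallest p-value attainable with support $x$ if $x\le n_1$, and $1/\binom n{n_1}$ otherwise. The function $\hat\psi$ is non-increasing, and every p-value attainable with support $x$ is at least $\hat\psi(x)$ (Section 4). Put $\hat\psi^{-1}(\delta)=\min\{x:\hat\psi(x)\le\delta\}$, with $\min\emptyset=\infty$.

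### 2.2 Westfall-Young Permutation Testing

Fix $j_p\ge1$ permutations of the labels. Let $a_S^{(j)}$ and $p_S^{(j)}$ be the values of $a_S$ and $p_S$ under permutation $j$, and let $j=0$ denote the observed labels. The Westfall-Young estimate is

$$
FWER(\delta)=\frac1{j_p}\,\Big|\big\{j\in[1,j_p]:\ p_S^{(j)}\le\delta\text{ for some pattern }S\big\}\Big|.
$$

Let $\Delta$ be the finite set consisting of $0$ and all values $\pi_x(a)$. For $\alpha\in(0,1)$, the corrected threshold is

$$
\delta(\alpha)=\max\{\delta\in\Delta:\ \delta\le\alpha,\ FWER(\delta)\le\alpha\}. \tag{1}
$$

Restricting to $\Delta$ only ensures that the maximum exists. The cap $\delta\le\alpha$ is taken for granted in the original proof. We return to it below.

### 2.3 Problem Definition

For $k\ge1$, let $p^{(k)}$ be the $k$-th smallest observed p-value, counted with multiplicity. Throughout, the $k$-th smallest of fewer than $k$ values is 1. The task is to output

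$$
TSP(\mathcal D,k,\alpha)=\big\{S:\ p_S\le\min\{\delta(\alpha),p^{(k)}\}\big\},
$$

which we abbreviate to $TSP$.

**Lemma 1** *(i) The threshold defining $TSP$ has estimated FWER at most $\alpha$.*

*(ii) Let $N$ be the set of patterns whose null hypothesis is true. Assume that, given the occurrences of these patterns, all $\binom n{n_1}$ arrangements of the observed labels are equally likely. Let the permutations be uniform, and independent of each other and of the data. Then*

$$\Pr(TSP\cap N\ne\emptyset)\le\frac{\lfloor\alpha j_p\rfloor+1}{j_p+1}.$$

*If the first permutation is replaced by the identity, this probability is at most $\alpha$.*

*Proof* Part (i) follows from (1), since $FWER$ is non-decreasing.

For (ii), assume $N\neq\emptyset$, and put $r=\lfloor\alpha j_p\rfloor$ and $q_j=\min_{S\in N}p_S^{(j)}$. If some $S\in N$ is in $TSP$, then $FWER(q_0)\le FWER(p_S)\le\alpha$, so at most $r$ indices $j\ge1$ have $q_j\le q_0$. Define the rank of a member of a list as the number of members not exceeding it. At most $i$ members have rank at most $i$. Here $q_0$ has rank at most $r+1$ in the exchangeable list $q_0,\dots,q_{j_p}$, which has probability at most $(r+1)/(j_p+1)$. With the identity, $q_1=q_0$ has rank at most $r$ in the exchangeable list $q_1,\dots,q_{j_p}$, which has probability at most $r/j_p\le\alpha$. □

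The cap in (1) and the distinction between (i) and (ii) are both necessary. Take $n=20$, $n_1=j_p=1$, uniformly random labels, and ten patterns of support 1 in ten different transactions. With probability $1/4$, one observed p-value is $1/20$ and all permuted p-values are 1.

- For $\alpha<1/20$, that pattern would belong to an uncapped $TSP$. TopKWY starts from the threshold $\alpha$ and cannot report it.
- For $\alpha=1/20$, that pattern is a false discovery. So an estimate of at most $\alpha$ does not by itself give a probability of at most $\alpha$, a known effect (Phipson and Smyth, 2010).

## 3 TopKWY Algorithm

### 3.1 Main Strategy

Algorithm 1 restates TopKWY with the line numbers of Pellegrina and Vandin (2020). The queue $Q$ holds the frontier of the search, and $P$ holds the candidates not yet reported. The call `expand(T)` inserts into $Q$ the children of $T$ with support at least $\sigma$, unless an optional subtree test withholds them all. That test and the bound $\psi'$ are given in Section 4.

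**Algorithm 1:** TopKWY (Pellegrina and Vandin)

```
 1  δ_m ← α;  σ ← ψ̂⁻¹(δ_m);  κ ← k
 2  m_j ← 1 for j = 1, …, j_p
 3  draw the j_p permutations
 4  Q ← ∅;  P ← ∅
 5  expand(root)
 6  while Q ≠ ∅:
 7      extract from Q a pattern T of maximum support
 8      σ′ ← x_T
 9      if p_T ≤ δ_m:
10          insert T into P
11      report O = {U ∈ P : p_U < ψ̂(σ′)}
12      P ← P \ O;  κ ← κ − |O|
13      if ψ′(T) ≤ δ_m:
14          m_j ← min{m_j, p_T^(j)} for j = 1, …, j_p
15      δ_m ← min{δ_m, max{δ ∈ Δ : |{j : m_j ≤ δ}| ≤ α j_p}}
16      ρ ← κ-th smallest p-value in P
17      δ_m ← min{δ_m, ρ}
18      σ ← ψ̂⁻¹(δ_m)
19      delete from Q every U with x_U < σ
20      delete from P every U with p_U > δ_m
21      expand(T)
22  report {U ∈ P : p_U ≤ δ_m}
```

We write $\kappa$ for the decremented copy of $k$. The original prints "largest" in line 16 and $\psi^{-1}$ in line 18. We use the smallest values and $\hat\psi^{-1}$, as the original proof does.

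Each pattern enters $Q$ at most once, so the algorithm terminates. Line 16 is well defined because $\kappa$ stays positive. Indeed, $\hat\psi(\sigma')\le\min\{\delta_m,p_T\}$ at line 11, so $O$ consists of earlier candidates with p-value below $\delta_m$. The preceding execution of line 17 left fewer than $\kappa$ of these, and in the first iteration there are none.

### 3.2 Analysis

Call the numbers $p_S^{(j)}$, indexed by $S$ and $0\le j\le j_p$, *entries*. An entry is *recorded* once line 10 or 14 has used it. It is *discarded* once line 9 or 13 has skipped it, or once its pattern or an ancestor has been withheld by `expand` or deleted by line 19. All other entries are *pending*. Between iterations, the pending entries are those of the patterns in $Q$ and of their descendants.

The next lemma says only that the lower bounds used by the algorithm are valid. It is checked in Section 4.

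**Lemma 2** *Every discarded entry exceeds the current $\delta_m$. Every entry pending at the start of an iteration is at least that iteration's $\hat\psi(\sigma')$.*

Say that a collection of entries *blocks* $t$ if it contains $k$ observed entries $<t$, or entries $\le t$ from more than $\alpha j_p$ permutations. Adding entries preserves blocking, and entries above $t$ are irrelevant to it. The definition of $TSP$ reads

$$
S\in TSP\iff p_S\le\alpha\ \text{ and the collection of all entries does not block }p_S. \tag{2}
$$

**Theorem 1 (Correctness of TopKWY)** *For every choice of the permutations, Algorithm 1 outputs exactly $TSP(\mathcal D,k,\alpha)$. Its output therefore has the FWER guarantees of Lemma 1.*

*Proof* Fix a pattern $S$ and put $t=p_S$. We may assume $t\le\alpha$, since otherwise $S$ is not in $TSP$ and never enters $P$. Let the *deadline* be the first execution of line 11 with $\hat\psi(\sigma')>t$, or line 22 if there is none.

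Before the deadline, only p-values below $t$ are reported. So until then, and while $\delta_m\ge t$, the recorded observed entries below $t$ are the $k-\kappa$ reported ones and those below $t$ in $P$. Hence *lines 15–17 take $\delta_m$ below $t$ exactly when the recorded entries block $t$.* Now compare $\delta_m$ with $t$ at the deadline.

If $\delta_m<t$, some entries have blocked $t$, so $S\notin TSP$ by (2). Lines 9 and 20 keep $S$ out of $P$ from now on, so $S$ is never reported.

If $\delta_m\ge t$, then by Lemma 2 every entry $\le t$ was recorded in an iteration already completed (at line 22 nothing is pending). These entries did not block $t$ in the last completed iteration, so $S\in TSP$ by (2). They include $p_S$, so $S$ is in $P$ and is reported now. □

Lemma 2 also gives the companion result of Pellegrina and Vandin (2020, Theorem 2), with the permutation threshold read as $\bar\delta=\sup\{\delta\in\mathbb R:FWER(\delta)\le\alpha\}$.

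**Theorem 2 (Optimality of TopKWY)** *Every pattern $T$ expanded in line 21 satisfies $\hat\psi(x_T)\le\min\{\alpha,p^{(k)},\bar\delta\}$.*

*Proof* Put $s=\hat\psi(x_T)$. When $T$ is extracted, $s\le\delta_m\le\alpha$, so by Lemma 2 all entries below $s$ are already recorded. They have not taken $\delta_m$ below $s$. Thus fewer than $k$ of them are observed entries, and the others come from at most $\alpha j_p$ permutations. This gives $s\le p^{(k)}$ and $s\le\bar\delta$. □

## 4 Bounds on Minimum Attainable p-value

This section verifies the bound $\hat\psi$ of Terada et al. (2013) and the interval bounds of Pellegrina and Vandin (2020). Both follow from one observation. On the range where $h_x$ is positive, the ratio

$$
\frac{h_x(a+1)}{h_x(a)}=\frac{(n_1-a)(x-a)}{(a+1)(n-n_1-x+a+1)}
$$

strictly decreases in $a$, so $h_x$ is strictly log-concave there. Since $\pi_x(a)$ is a non-decreasing function of $h_x(a)$,

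$$
\text{on any interval of integers, }\pi_x\text{ attains its minimum at an endpoint.} \tag{3}
$$

*The support bound.* For $1\le x\le n_1$, the least likely count is $a=x$. It is tied only with $a=0$, and only when $n_1=n/2$. On this range $\hat\psi(x)$ is therefore a constant multiple of $\binom{n_1}x/\binom nx$, which is non-increasing. Also $\hat\psi(0)=1$. Finally, every attainable p-value is the probability of a nonempty set of label arrangements, so it is at least $1/\binom n{n_1}$. This proves the properties of $\hat\psi$ stated in Section 2.1.

*The interval bounds.* For a node $Y$, an interval $I=[l,u]$, and $x\le x_Y$, put

$$
I[x]=\big[\max\{l-(x_Y-x),0\},\ \min\{u,x\}\big].
$$

A descendant $T$ of $Y$ occurs in all but $x_Y-x_T$ of the transactions containing $Y$, and in no others. Hence

$$
a_Y^{(j)}\in I\ \Longrightarrow\ a_T^{(j)}\in I[x_T]. \tag{4}
$$

TopKWY attaches an interval $I_Y$ to each node it generates. The root has $[n_1,n_1]$, and a child $T$ of $Y$ inherits $I_T=I_Y[x_T]$. The bound $\psi'(T)$ is the smaller of the values of $\pi_{x_T}$ at the endpoints of $I_T$. If line 14 is executed, $I_T$ shrinks to the smallest interval containing the permuted counts of $T$. By (4), $I_T$ always contains these counts.

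The subtree test at $Y$ must also take the observed count into account, so let $I$ be the smallest interval containing $I_Y$ and $a_Y$. The test withholds the children of $Y$ if $\pi_x$ exceeds $\delta_m$ at both endpoints of $I[x]$ for every $x\in[\sigma,x_Y]$. When all children have smaller support than $Y$, as for closed patterns, $x=x_Y$ may be omitted.

*Proof (of Lemma 2)* Since $\delta_m$ never increases, it suffices to consider the moment an entry is discarded. Line 9 is immediate. Line 13 is covered by (3). Any other discarded entry either belongs to a pattern of support $x<\sigma$, and is at least $\hat\psi(x)>\delta_m$, or is covered by the subtree test together with (3) and (4).

An entry pending at the start of an iteration belongs to a pattern of support $x\le\sigma'$, so it is at least $\hat\psi(x)\ge\hat\psi(\sigma')$. □

## 5 Extensions

The proof of Theorem 1 also identifies the output of three variants. The first two were proposed by Pellegrina and Vandin (2020, Section 5).

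*Generalized FWER.* Let the estimate in (1) count the permutations with at least $g$ entries $\le\delta$, and let $m_j$ be the $g$-th smallest recorded entry of permutation $j$. In the definition of blocking, require $g$ entries $\le t$ from each of more than $\alpha j_p$ permutations. The same proof shows that the output is the corresponding set $TSP$.

*Alternative exploration strategies.* Let line 7 extract any pattern $T$, and let $\sigma'$ be the largest support in $Q\cup\{T\}$. Lemma 2 and the positivity of $\kappa$ hold as before. The proof of Theorem 1 uses nothing else about the order, so the output is unchanged.

*Removing the cap.* Replace $\alpha$ in line 1, and in the conditions $\delta\le\alpha$ of (1) and $p_S\le\alpha$ of (2), by the largest element of $\Delta$ below 1. The same proof applies. Since $FWER(1)=1>\alpha$, the new cap has no effect, and the output is the uncapped top-$k$ set.

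## 6 Conclusion

Whether a pattern belongs to $TSP$ depends only on the entries that do not exceed its p-value. By the time TopKWY could report the pattern, it has recorded either enough of these entries to rule it out or all of them. This proves correctness without determining the final threshold.

## References

Fagin, R., Lotem, A., and Naor, M. (2003). Optimal aggregation algorithms for middleware. *Journal of Computer and System Sciences*, 66:614–656.

Hemerik, J. and Goeman, J. (2018). Exact testing with random permutations. *TEST*, 27:811–825. arXiv:1411.7565.

Llinares-López, F., Sugiyama, M., Papaxanthos, L., and Borgwardt, K. (2015). Fast and memory-efficient significant pattern mining via permutation testing. In *Proceedings of ACM KDD 2015*, pages 725–734. arXiv:1502.04315.

Pellegrina, L. and Vandin, F. (2018). Efficient mining of the most significant patterns with permutation testing. In *Proceedings of ACM KDD 2018*, pages 2070–2079.

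Pellegrina, L. and Vandin, F. (2020). Efficient mining of the most significant patterns with permutation testing. *Data Mining and Knowledge Discovery*, 34:1201–1234.

Phipson, B. and Smyth, G. K. (2010). Permutation p-values should never be zero: calculating exact p-values when permutations are randomly drawn. *Statistical Applications in Genetics and Molecular Biology*, 9(1):39.

Pietracaprina, A. and Vandin, F. (2007). Efficient incremental mining of top-K frequent closed itemsets. In *Discovery Science*, LNCS 4755, pages 275–280.

Tarone, R. (1990). A modified Bonferroni method for discrete data. *Biometrics*, 46:515–522.

Terada, A., Okada-Hatakeyama, M., Tsuda, K., and Sese, J. (2013). Statistical significance of combinatorial regulations. *Proceedings of the National Academy of Sciences*, 110(32):12996–13001.

Westfall, P. H. and Young, S. S. (1993). *Resampling-Based Multiple Testing: Examples and Methods for p-Value Adjustment*. Wiley.
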